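# Variable Stepsizes and the Exponent of Convergence of the Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient-projection algorithm (GPA) for a convex function with $L$-Lipschitz gradient keeps its $O(1/n)$ rate when the stepsize moves freely in an interval $[a,b]\subset\,]0,2/L[$. We show that this fails in Hilbert space once several stepsizes move independently. A polynomial rate survives, but its exponent depends on $b/a$. If each term of a finite sum has its own stepsize, the terms have a common constrained minimizer, and $bL\le1$, then the objective error of the $n$th iterate is $O(n^{-2a/(a+b)})$. For $a<b$, no larger exponent is valid for all numbers of terms. If the stepsize is an operator with spectrum in $[a,b]$, we obtain an exponent that tends to $2\sqrt{ab}/(a+b)$ as $bL\to0$. For $a<b$ this value cannot be exceeded, and the iterates may be unbounded. For projections onto $m$ intersecting convex sets, in an order that may change between cycles, the best exponent for the distance of the $n$th iterate to the sets is of order $1/m$ for large $m$. If the gradients of the terms are replaced by inverse strongly monotone operators, no rate remains.

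**Keywords** Gradient-projection algorithm · Variable stepsize · Variable metric · Almost cyclic control · Rate of convergence · Averaged mapping

## 1 Introduction

The gradient-projection algorithm (GPA) is a basic method for minimizing a convex function with $L$-Lipschitz gradient over a closed convex subset of a Hilbert space [1]. Xu [2] proved its weak convergence by writing each step as an averaged mapping. In his theorem the stepsize may move arbitrarily in an interval $[a,b]\subset\,]0,2/L[$. This freedom is also harmless for the classical $O(1/n)$ bound on the objective error, where it changes only the constant.

Applications often involve more than one stepsize. In image reconstruction, each coordinate receives its own [3]. In split feasibility problems, the objective is a weighted sum of proximity functions [4]. In projection methods, the weights and the order of the sets may change during the run [5]. We ask what this freedom costs when the parameters are only assumed to stay within fixed bounds.

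It turns out to change the exponent of convergence. For solvable problems and $0<a<b$, we prove the following.

(a) *Stepsizes for coordinates.* If the stepsize is a self-adjoint operator with spectrum in $[a,b]$ and $bL<2$, the objective error is $O(n^{-\sigma})$, where
$$\sigma=\frac{(2-bL)\sqrt{ab}}{a+b-bL\sqrt{ab}}.$$
No exponent above $2\sqrt{ab}/(a+b)$ is valid, even for diagonal operators and linear objectives. Thus $\sigma$ is exact for $L=0$. In our example every iterate is slow, and the iterates tend to infinity.

(b) *Stepsizes for terms.* If the terms of a sum have a common constrained minimizer and $bL\le1$, the objective error of the $n$th iterate is $O(n^{-2a/(a+b)})$. This is the best exponent valid for all numbers of terms. The rate $O(1/n)$ already fails with two terms, however close $a$ is to $b$.

(c) *Variable order.* Suppose that $m\ge128$ intersecting convex sets are each projected onto once per cycle, in an arbitrary order. The best exponent for the distance of the $n$th iterate to the sets lies between $1/(8m)$ and $125/m$.

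These rates cannot be obtained from averagedness alone. If the gradients in (b) are replaced by inverse strongly monotone operators, the steps may tend to zero arbitrarily slowly along a subsequence.

Earlier rates for variable parameters rest on further hypotheses. For variable metrics, the $O(1/n)$ estimates in [6, 7], like the convergence theory in [8], impose a summability condition on the metrics. The estimate in [9] requires a level set to stay within bounded distance of the solutions. For variable weights and orders, rates are known under linear or Hölder regularity [5, 10], and for shuffled gradient methods with small stepsizes [11]. For a *fixed* cyclic order, Reich and Zalas [12] proved that the distances to the sets are $o(n^{-1/4})$ for convex sets and, using [13], $o(n^{-1/2})$ for subspaces. By (c), neither estimate extends to variable orders.

Our upper bound in (a) plays the decay of the error against the growth of a norm, as DeVore and Temlyakov [14] did for greedy algorithms. Those in (b) and (c) use the moving comparison point of Zamani and Glineur [15]. That device has previously produced unusual exponents for Polyak's stepsize [16] and for stochastic gradients [17]. The examples in Sects. 5 and 6 pass a vector through a chain of planes, in the spirit of Hundal [18] and Paszkiewicz [19]. To our knowledge, the exponents in (a)–(c) and the matching examples are new.

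The paper is organized as follows. Section 2 collects three lemmas. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 5 also gives a polynomial rate for general block-iterative schemes. Section 6 treats inverse strongly monotone operators, and Sect. 7 concludes.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$. Consider the problem
$$\underset{x\in C}{\text{minimize}}\ f(x),\tag{1}$$
where $f:H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, $L\ge0$. We assume that the solution set $S$ is nonempty, and denote the minimum by $f_*$. For an initial guess $x_0\in C$, put $R:=\operatorname{dist}(x_0,S)$. Throughout, $0<a\le b$.

Let $D$ be a self-adjoint operator with $aI\le D\le bI$. The gradient-projection step with stepsize $D$ is
$$x^+:=\underset{y\in C}{\operatorname{argmin}}\ \Big\{\langle\nabla f(x),y\rangle+\tfrac12\langle D^{-1}(y-x),y-x\rangle\Big\}.\tag{2}$$
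It is characterized by $x^+\in C$ and
$$D^{-1}(x-x^+)-\nabla f(x)\in N_C(x^+).\tag{3}$$
For $D=\gamma I$, it is the usual step $x^+=\mathrm{Proj}_C(x-\gamma\nabla f(x))$. The first lemma is standard.

**Lemma 2.1** *For all $z\in C$,*
$$f(x^+)\le f(z)+\langle D^{-1}(x-x^+),x^+-z\rangle+\tfrac L2\|x^+-x\|^2.$$

*Proof* Combine the descent inequality $f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\frac L2\|x^+-x\|^2$ with $f(x)\le f(z)+\langle\nabla f(x),x-z\rangle$ and (3). □

The next lemma is a form of the device in [15].

**Lemma 2.2** *Let $F:C\to[0,\infty[$ be convex, with $F(z^*)=0$ for some $z^*\in C$. Suppose that $x_0,\dots,x_N\in C$ satisfy*
$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2-\alpha_n+\beta_nF(z),\qquad z\in C,\quad 1\le n\le N,\tag{4}$$
*where $\beta_n\ge0$.*

(i) *Given $q\in\,]0,1[$, put $c_0:=1$ and $c_k:=c_{k-1}k/(k+q)$. Then*
$$\sum_{k=0}^{N-1}c_k^2\alpha_{N-k}\le\frac{\|x_0-z^*\|^2}{N^{2q}}+\sum_{k=1}^{N-1}\frac{qc_k}{k}F(x_{N-k})\sum_{i=0}^{k-1}c_i\beta_{N-i}.$$

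(ii) *If $\alpha_n=2\alpha F(x_n)$ and $\beta_n=2\beta$ with $\alpha,\beta>0$, then*
$$F(x_N)\le\frac{\|x_0-z^*\|^2}{2\alpha N^{2\alpha/(\alpha+\beta)}}.$$

*Proof* (i) The numbers $\rho_n:=c_{N-n}$ increase with $n$. Define points $z_n\in C$ by
$$z_1:=z^*,\qquad \rho_{n+1}z_{n+1}:=\rho_nz_n+(\rho_{n+1}-\rho_n)x_n.$$
Then $\rho_{n+1}(x_n-z_{n+1})=\rho_n(x_n-z_n)$. By convexity,
$$\rho_nF(z_n)\le\sum_{j=1}^{n-1}(\rho_{j+1}-\rho_j)F(x_j).$$
Take $z=z_n$ in (4), multiply by $\rho_n^2$, and add. The squared distances telescope, leaving
$$\sum_{n=1}^N\rho_n^2\alpha_n\le\rho_1^2\|x_0-z^*\|^2+\sum_{1\le j<n\le N}\rho_n\beta_n(\rho_{j+1}-\rho_j)F(x_j).$$
Now $c_{k-1}-c_k=qc_k/k$. Also $\rho_1\le N^{-q}$, because $(1+1/k)^q\le1+q/k$. This proves (i).

(ii) We have $\sum_{i<k}c_i\le kc_k/(1-q)$. This follows by induction from $(k+1-q)c_k\le(k+1)c_{k+1}$. Choose $q=\alpha/(\alpha+\beta)$. The $k$th term of the sum on the right of (i) is then at most $2\alpha c_k^2F(x_{N-k})$, which is the $k$th term on the left. Only the term $k=0$ remains. □

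To build infinite examples from finite ones, we use the following notion.

**Definition 2.1** A *trial* consists of a Euclidean space, finitely many nonexpansive mappings $S_i$ fixing its origin, a starting point $x$, and a finite list prescribing which mapping is applied at each step. The number $N$ of steps is its *length*. The distance $\delta$ moved in the last step is its *final step*. Its *initial speed* is $\varepsilon:=\max_i\|S_ix-x\|$.

**Lemma 2.3** *Consider trials indexed by $J$, all with the same number of mappings. Assume that their starting points satisfy $\|x^J\|\to0$ and that $\varepsilon_J/\delta_J\to0$. Along a sufficiently sparse subsequence, form the direct sums of the spaces, mappings and starting points, and concatenate the lists. Then, for each retained $J$, the resulting sequence satisfies $\|x_n-x_{n-1}\|\ge\delta_J/2$ for some $n\ge N_J$.*

*Proof* Choose the indices inductively so that $\sum\|x^J\|^2<\infty$ and $4P\varepsilon_J\le\delta_J$, where $P$ is the total length of the lists retained before $J$. By nonexpansiveness, after $P$ steps the $J$th component is within $P\varepsilon_J$ of $x^J$. During the next $N_J$ steps it stays within this distance of the $J$th trial. The last of these steps therefore has length at least $\delta_J-2P\varepsilon_J$. □

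## 3 Different Stepsizes for Different Coordinates

The *scaled GPA* obtains $x_n$ from $x_{n-1}$ by the step (2) with $D=D_n$. We assume only that $D_n$ is self-adjoint and $aI\le D_n\le bI$.

**Theorem 3.1** *Assume that $bL<2$ and $x_0\notin S$. Put*
$$\eta:=1-\frac{bL}{2},\qquad F_n:=f(x_n)-f_*,\qquad M:=R^2+\frac{bF_0}{\eta}.$$
*Then the scaled GPA satisfies*
$$F_n\le F_0\Big(1+\frac{\eta aF_0}{2M}\,n\Big)^{-\sigma},\qquad\sigma:=\frac{(2-bL)\sqrt{ab}}{a+b-bL\sqrt{ab}}.$$

*Proof* Translate so that $\mathrm{Proj}_Sx_0=0$. Put $\kappa:=(\sqrt b-\sqrt a)^2/(2\eta\sqrt{ab})$, so that $\sigma=1/(1+\kappa)$. Fix $n\ge1$ and write
$$x:=x_{n-1},\qquad d:=x-x_n,\qquad g:=D_n^{-1}d,\qquad E:=\langle g,d\rangle.$$
Then $\|d\|^2\le bE$ and $a\|g\|^2\le E$. Lemma 2.1, with $z=x$ and with $z=0$, gives
$$F_n+\eta E\le\min\{F_{n-1},\langle g,x\rangle\}.\tag{5}$$
In particular, $\{F_n\}$ is nonincreasing. We may assume that $F_n>0$.

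(1°) We bound the growth of the iterates. Since $(D_n-aI)(bI-D_n)\ge0$,
$$2\sqrt{ab}\,\|g\|\|d\|\le\|d\|^2+ab\|g\|^2\le(a+b)E.$$
The vector $2\langle d,x\rangle x/\|x\|^2-d$ has norm $\|d\|$. Taking its inner product with $g$, we get
$$-2\langle g,x\rangle\langle d,x\rangle\le(\|g\|\|d\|-E)\|x\|^2\le\kappa\eta E\|x\|^2.$$
By (5), it follows that
$$-2\langle d,x\rangle\le\frac{\kappa\eta E}{F_n+\eta E}\|x\|^2\le\kappa\Big(1-\frac{F_n}{F_{n-1}}\Big)\|x\|^2.$$
For $t\ge1$ we have $1+\kappa(1-1/t)\le1+\kappa\ln t\le t^\kappa$. Moreover, $\|d\|^2\le b(F_{n-1}-F_n)/\eta$. Expanding $\|x-d\|^2$ therefore yields
$$\|x_n\|^2+\frac b\eta F_n\le\Big(\frac{F_{n-1}}{F_n}\Big)^\kappa\Big(\|x_{n-1}\|^2+\frac b\eta F_{n-1}\Big).$$
With $p_n:=F_n/F_0$, induction gives $\|x_{n-1}\|^2\le Mp_{n-1}^{-\kappa}\le Mp_n^{-\kappa}$.

(2°) By (5) again,
$$F_n^2\le\|g\|^2\|x\|^2\le\frac{F_{n-1}-F_n}{\eta a}\,Mp_n^{-\kappa}.$$
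Thus $p_{n-1}\ge p_n(1+y)$, where $y:=cp_n^{1+\kappa}$ and $c:=\eta aF_0/M\le1$. Since $y\le1$,
$$p_{n-1}^{-1-\kappa}\le\frac{p_n^{-1-\kappa}}{1+y}\le p_n^{-1-\kappa}\Big(1-\frac y2\Big)=p_n^{-1-\kappa}-\frac c2.$$
Summation gives $p_n^{-1-\kappa}\ge1+cn/2$. □

For a linear objective, $\sigma$ is the ratio of the geometric mean of $a$ and $b$ to their arithmetic mean. We now show that this ratio cannot be exceeded.

**Theorem 3.2** *Let $a<b$ and $s>2\sqrt{ab}/(a+b)$. There are a closed convex cone $C\subset\ell^2$, a bounded linear functional $f$ with $\min_Cf=0$, a point $x_0\in C$, and diagonal operators $D_n$ with entries in $[a,b]$, such that the scaled GPA satisfies*
$$n^sf(x_n)\to\infty\qquad\text{and}\qquad\|x_n\|\to\infty.$$

*Proof* Choose $b'\in\,]a,b[$ with $2\sqrt{ab'}/(a+b')<s$, and put $\chi:=\sqrt{a/b'}$. For $r\in\,]\chi,1[$, let
$$\mu:=\frac{1+\chi r}{r+\chi}>1,\qquad\lambda:=\frac{r-\chi}{1-\chi r}\in\,]0,1[.$$
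For $k\ge0$, define $u_k,g_k\in\ell^2(\mathbb Z)$ by
$$u_k(i):=\mu^kr^{|i-k|},\qquad g_k(i):=\begin{cases}\lambda^kr^{k-i},&i\le k,\\-\chi\lambda^kr^{i-k-1},&i>k.\end{cases}$$
Let $\Delta_k$ be diagonal, with entries $a$ for $i\le k$ and $b'$ for $i>k$. Since $1-\mu r=\chi(\mu-r)>0$ and $b'\chi=a/\chi$, we have
$$u_k-u_{k+1}=\tau_k\Delta_kg_k,\qquad\tau_k:=\frac{1-\mu r}{a}\Big(\frac\mu\lambda\Big)^k.\tag{6}$$

(1°) Put $Z:=1/(1-r^2)$. Summing geometric series gives $\langle g_k,u_j\rangle=\lambda^k\mu^jc(j-k)$, where
$$c(n)=r^n\Big[(1-\chi r)Z-\frac{\chi n}{r}\Big],\qquad c(1-n)=r^n\Big[(r-\chi)Z+\frac nr\Big],\qquad n\ge0.$$
In particular, $c(1)=\lambda c(0)>0$. Each bracket is affine in $n$, so it is determined by its values at $0$ and $1$. Bernoulli's inequality therefore gives
$$\frac{c(n)}{c(0)}=r^n\Big[1+n\Big(\frac\lambda r-1\Big)\Big]\le\lambda^n,\qquad\frac{c(1-n)}{c(1)}=r^n\Big[1+n\Big(\frac1{\lambda r}-1\Big)\Big]\le\lambda^{-n}.$$
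Consequently,
$$\langle g_k,u_j\rangle\le c(0)(\lambda\mu)^j,\quad\text{with equality for }j=k,\,k+1.\tag{7}$$

(2°) In $\ell^2(\mathbb Z)\oplus\mathbb R$, let $C$ be the closed convex cone generated by the points $X_j:=(u_j,c(0)(\lambda\mu)^j)$. Let $f$ be the last coordinate. By (7), the vector $(g_k,-1)$ is normal to $C$ at every point of the segment $[X_k,X_{k+1}]$.

Put $T_k:=\tau_k(1+\langle g_k,\Delta_kg_k\rangle/a)$. By (6) and (7),
$$(\Delta_k\oplus a)^{-1}(X_k-X_{k+1})=\tau_k(g_k,-1)+T_k\nabla f.$$
Divide the segment into $n_k:=\lfloor T_k\rfloor$ equal parts, and use the stepsize $(T_k/n_k)(\Delta_k\oplus a)$ on each part. The last identity shows that every part satisfies (3). Since $T_k\to\infty$, the entries of these stepsizes lie in $[a,b]$ for all $k\ge k_0$, say. Hence the scaled GPA started at $X_{k_0}$ follows the polygon.

(3°) Up to constant factors, $T_k$ equals $(\mu/\lambda)^k$. On the $k$th segment, for $k>k_0$, the index $n$ is therefore of order $(\mu/\lambda)^k$, and $f(x_n)$ is of order $(\lambda\mu)^k$. Moreover, $\|x_n\|\ge r\mu^k\to\infty$. Thus $f(x_n)$ is of order $n^{-s(r)}$, where
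$$s(r):=\frac{\ln(1/\lambda)-\ln\mu}{\ln(1/\lambda)+\ln\mu}.$$
As $r\to1$,
$$\frac{\ln\mu}{1-r}\to\frac{1-\chi}{1+\chi},\qquad\frac{\ln(1/\lambda)}{1-r}\to\frac{1+\chi}{1-\chi}.$$
So $s(r)\to2\chi/(1+\chi^2)=2\sqrt{ab'}/(a+b')<s$. It suffices to take $r$ close to $1$. □

## 4 Different Stepsizes for Different Terms

Now let $f=f_1+\dots+f_m$, where the $f_i$ are convex and Fréchet differentiable and have a common minimizer over $C$. Consistent multiple-sets split feasibility problems [4] are of this type. Consider the algorithm
$$x_n=\mathrm{Proj}_C\Big(x_{n-1}-\sum_{i=1}^m\gamma_{n,i}\nabla f_i(x_{n-1})\Big),\qquad\gamma_{n,i}\in[a,b].\tag{8}$$

**Theorem 4.1** *Assume that the $f_i$ have a common minimizer over $C$ and that $bL\le1$. Then the algorithm* (8) *satisfies*
$$f(x_n)-f_*\le\frac{R^2}{2a\,n^{2a/(a+b)}},\qquad n\ge1.$$

*Proof* Subtract constants so that $\min_Cf_i=0$ for each $i$. Then $f_*=0$. The function $\varphi_n:=\sum_i\gamma_{n,i}f_i$ satisfies $af\le\varphi_n\le bf$ on $C$.

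Since $bf-\varphi_n$ is convex, $\varphi_n$ satisfies the descent inequality with constant $bL\le1$. The proof of Lemma 2.1, applied to $\varphi_n$ with $D=I$, gives
$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2-2\varphi_n(x_n)+2\varphi_n(z),\qquad z\in C.\tag{9}$$
Now apply Lemma 2.2(ii) with $F=f$, $\alpha=a$ and $\beta=b$. □

For $a=b$, this is the classical estimate. The next theorem shows that the loss for $a<b$ is real.

**Theorem 4.2** *Let $a<b$.*

(i) *Let $s>2a/(a+b)$. There are an integer $m$, a compact convex set $C\subset\ell^2$ containing $0$, bounded linear functionals $f_1,\dots,f_m$ that are nonnegative on $C$, a point $x_0\in C$, and stepsizes $\gamma_{n,i}\in\{a,b\}$, such that the algorithm* (8) *satisfies*
$$\limsup_{n\to\infty}n^sf(x_n)=\infty.$$

(ii) *For some $s<1$, the same conclusion holds with $m=2$.*

For data of this kind, we use the mappings
$$S_ix:=\mathrm{Proj}_C(x-c_i),\qquad c_i:=a\nabla f_i+b\sum_{j\ne i}\nabla f_j.$$
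They are nonexpansive and fix $0$. For $x\in C$, the projection inequality gives
$$\|S_ix-x\|^2\le\langle c_i,x-S_ix\rangle\le bf(x).\tag{10}$$

To prove the theorem, we need a lemma that turns a polygon into a trial. Put $K:=b/a$. Given $m\ge2$, let $w_{kl}:=1$ if $k\equiv l\pmod m$, and $w_{kl}:=K$ otherwise.

**Lemma 4.1** *Let $J\ge2$, let $u_0,\dots,u_J$ be vectors in a Euclidean space, and let $d_0,\dots,d_{J-1}$ be positive integers. Put*
$$v_k:=\frac{u_{k+1}-u_k}{d_k},\qquad\omega_k:=\langle v_k,u_{k+1}\rangle.$$
*Suppose that there is $\vartheta\in\,]0,1]$ such that, for all $k\ne l$ and $y\in\{u_l,u_{l+1}\}$,*
$$\langle v_l,y\rangle\ge\vartheta\omega_l>0,\qquad\langle v_k,y\rangle\le w_{kl}\langle v_l,y\rangle-\vartheta\omega_l.\tag{11}$$
*Suppose also that $\omega_l\le\vartheta/(10K)$ for all $l$.*

*Then there are a polytope $C\ni0$, linear functionals $f_1,\dots,f_m$ that are nonnegative on $C$, and a trial for $S_1,\dots,S_m$ starting in $C$, with*
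$$N=\sum_kd_k-1,\qquad\delta\ge\|v_0\|,\qquad\varepsilon^2\le K\omega_{J-1}.$$
*Moreover, $\|x\|^2\le\max_k\|u_k\|^2+1$ on $C$, and $\|\nabla f_i\|^2\le2J/a^2$.*

*Proof* We have $d_k\|v_k\|^2=\omega_k-\langle v_k,u_k\rangle\le\omega_k\le1/10$. Define $\zeta_k>0$ and $\theta_k\in[0,\frac12]$ by
$$\zeta_k+\zeta_k^2=\omega_k,\qquad\theta_k-\theta_k^2=\|v_k\|^2.$$
Then $\zeta_k\le\omega_k$ and $d_k\theta_k\le2\omega_k$.

Adjoin new orthonormal vectors $e_k,e_k'$ for $0\le k<J$. For $1\le j\le d_k$, set
$$X_{k,j}:=y_{k,j}+\xi_{k,j},\qquad y_{k,j}:=u_{k+1}-jv_k,\qquad\xi_{k,j}:=\zeta_ke_k-j\theta_ke_k'.$$
Note that $y_{k,j}\in[u_k,u_{k+1}]$ and $\|\xi_{k,j}\|^2\le5\omega_k^2$. By linearity, (11) holds for all $y\in[u_l,u_{l+1}]$.

Let $C$ be the convex hull of $0$ and the points $X_{k,j}$, and let
$$f_i(x):=\frac1a\sum_{l\equiv i\ (\mathrm{mod}\ m)}\langle x,e_l+e_l'\rangle.$$
At $X_{l,j}$, only the term with $i\equiv l$ can be nonzero, and
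$$af(X_{l,j})=\zeta_l-j\theta_l=\langle v_l,y_{l,j}\rangle-\zeta_l^2-j\theta_l^2\ge\langle v_l,y_{l,j}\rangle-5\omega_l^2\ge0.\tag{12}$$
So each $f_i$ is nonnegative on $C$.

Order the points by decreasing $k$ and, for each $k$, by increasing $j$. Let $X^-$ be the predecessor of $X_{k,j}$, and let $i\equiv k\pmod m$. We claim that $S_iX^-=X_{k,j}$. Put $\iota:=1$ if $j=1$, and $\iota:=0$ otherwise. Then
$$z:=X^--c_i-X_{k,j}=v_k+\theta_ke_k'+\iota\,(\xi_{k+1,d_{k+1}}-\zeta_ke_k)-\sum_lw_{kl}(e_l+e_l').$$
For every $j'$,
$$\langle z,X_{k,j'}\rangle=\omega_k-\zeta_k-\iota\zeta_k^2+j'\big(\theta_k-\theta_k^2-\|v_k\|^2\big)=(1-\iota)\zeta_k^2\ge0.$$
For $l\ne k$, relations (11) and (12) give
$$\langle z,X_{l,j'}\rangle\le\langle v_k,y_{l,j'}\rangle+5\omega_l^2-w_{kl}\big(\langle v_l,y_{l,j'}\rangle-5\omega_l^2\big)\le-\vartheta\omega_l+10K\omega_l^2\le0.$$
Hence $X_{k,j}$ maximizes $\langle z,\cdot\rangle$ over $C$, which proves the claim.

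The ordered points thus form a trial starting at $X_{J-1,1}$. The bound on $\varepsilon$ follows from (10), since $af(X_{J-1,1})\le\omega_{J-1}$. The other bounds are immediate. □

*Proof of Theorem 4.2* (1°) We first reduce the problem. Suppose that $0<p<s$ and that, for every $J\ge2$, we have data satisfying (11) with $m$, $\vartheta$ and $\|v_0\|$ independent of $J$. Suppose also that
$$\sup_{J,l}\omega_l<\infty,\qquad\omega_{J-1}\to0,\qquad J+\max_k\|u_k\|^2=O(N_J^{\,p}),\tag{13}$$
where $N_J:=\sum_kd_k-1$. Multiplying all the $u_k$ by one small constant preserves (11) and makes Lemma 4.1 applicable. The resulting trials satisfy $\varepsilon_J/\delta_J\to0$.

Fix $p'\in\,]p,s[$. Multiply the $J$th polytope, its gradient vectors and its starting point by $N_J^{-p'/2}$. This multiplies the whole trajectory by the same factor. The radii of the polytopes and the norms of the gradients now tend to zero.

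Apply Lemma 2.3 along a subsequence on which these radii and norms are square summable. The product of the polytopes is compact and convex, and the direct sums of the functionals are bounded. The resulting sequence is generated by (8). For each retained $J$, (10) shows that $f(x_{n-1})$ is at least a fixed positive multiple of $N_J^{-p'}$ for some $n\ge N_J$. Hence $\limsup n^sf(x_n)=\infty$.

(2°) We prove (i). Choose $p$ with $2a/(a+b)<p<\min\{s,1\}$. Then $\kappa:=2/p-1<K$.

For small $t_0>0$, take smooth functions $\psi_1,\psi_2:[0,\infty[\,\to[0,1]$ as follows. The function $\psi_1$ vanishes on $[0,t_0]$ and equals $1$ on $[2t_0,\infty[$. The function $\psi_2$ is nonincreasing, equals $1$ on $[0,1-t_0]$, and vanishes on $[1,\infty[$. Put
$$U(t):=\Big(1+\kappa\int_0^t\psi_1\Big)\psi_2(t),\qquad Q(\theta):=\int_0^1U'(\theta t)U(t)t^{-p}\,dt\quad(\theta>0).$$
The function $Q$ is continuous, vanishes for $\theta\le t_0$, and tends to $0$ as $\theta\to\infty$. Since $U\ge0$ and $U'\le\kappa$,
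$$Q(\theta)\le B:=\kappa\int_0^1U(t)t^{-p}\,dt.$$
Integration by parts gives
$$A:=Q(1)=\frac p2\int_0^\infty\big(U(t)^2-1\big)t^{-p-1}\,dt.$$
As $t_0\to0$, dominated convergence yields
$$A\to\frac p2\Big(\frac{2\kappa}{1-p}+\frac{\kappa^2}{2-p}-\frac1p\Big)=\frac1{p(1-p)},\qquad B\to\kappa\Big(\frac1{1-p}+\frac\kappa{2-p}\Big)=\frac\kappa{p(1-p)}.$$
We may therefore fix $t_0$ such that $0<B<KA$.

For small $\tau>0$, define
$$h_0:=\lceil1/\tau\rceil,\qquad h_{k+1}:=\lceil(1+\tau)h_k\rceil,\qquad d_k:=h_{k+1}-h_k.$$
Thus $1+\tau\le h_{k+1}/h_k\le1+2\tau$. For $0<h\le h_J$, let $u(h)\in L^2(0,h_J/t_0)$ be the function
$$\lambda\mapsto\lambda^{(p-1)/2}U(h/\lambda).$$
Then $\|u(h)\|^2=O(h_J^{\,p})$. The derivative $u'(h)$ is supported in $[h,h/t_0]$, and the substitution $t=h'/\lambda$ gives
$$\langle u'(h),u(h')\rangle=(h')^{p-1}Q(h/h').$$

Take $u_k:=u(h_k)$. Then $v_k$ is the mean of $u'$ over $[h_k,h_{k+1}]$. For $y\in\{u_l,u_{l+1}\}$, it follows that
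$$\langle v_l,y\rangle=(A+o(1))h_l^{p-1},\qquad\langle v_k,y\rangle\le Bh_l^{p-1}.$$
Here $o(1)\to0$ as $\tau\to0$, uniformly in $l$ and $J$. Fix $\tau$ so small that $A+o(1)\ge A'$ for some constant $A'>\max\{B/K,A/2\}$.

Next choose $m\ge2$ such that $Q\le A/2$ outside $](1+\tau)^{1-m},(1+\tau)^{m-1}[$. Then $\langle v_k,y\rangle\le\frac12Ah_l^{p-1}$ whenever $|k-l|\ge m$.

These estimates give (11) with $\vartheta$ independent of $J$. The norm of $v_0$ does not depend on $J$. Finally, (13) holds because $\omega_l$ is of order $h_l^{p-1}$, the $h_k$ grow geometrically, and $N_J=h_J-h_0-1$.

(3°) We prove (ii). Choose $\beta>0$ and $r\in\,]0,1[$ with $1+\beta<Kr$. Let $\Lambda$ be a large integer and put $\rho:=r\Lambda$. With orthonormal vectors $\hat e_0,\dots,\hat e_J$, set
$$d_k:=\Lambda^k,\qquad u_j:=(1+\beta)\rho^{j/2}\hat e_j+\sum_{j<l\le J}\rho^{l/2}\hat e_l.$$
Then $u_{k+1}-u_k=\beta\rho^{(k+1)/2}\hat e_{k+1}-(1+\beta)\rho^{k/2}\hat e_k$. Hence, uniformly in the indices,
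$$\frac{\langle v_k,u_j\rangle}{\beta\rho\,r^k}=\begin{cases}0,&j>k+1,\\1+\beta,&j=k+1,\\1+O(1/\Lambda),&j\le k.\end{cases}$$
For large $\Lambda$, this gives (11) with $m=2$ and a fixed $\vartheta$. Indeed, the case $k>l$ uses $r<1$. The case $k=l-1$, $y=u_l$ uses $1+\beta<Kr$. In the remaining cases $\langle v_k,y\rangle=0$.

Finally, (13) holds with $p=\ln\rho/\ln\Lambda<1$. Any $s\in\,]p,1[$ will do. □

*Remark 4.1* Theorem 4.2 concerns the current iterate. With the normalization in the proof of Theorem 4.1, (9) gives $\sum_n\varphi_n(x_n)\le R^2/2$. So the best of the first $n$ iterates has error at most $R^2/(2an)$.

*Remark 4.2* Suppose that $\sum_n\max_i|\gamma_{n+1,i}-\gamma_{n,i}|<\infty$, the analogue of condition (iv) in [2, Theorem 5.2]. By (9), $\varphi_n(x_n)\le\varphi_n(x_{n-1})$. Hence $\varphi_n(x_n)$ is at most a fixed multiple of $\varphi_k(x_k)$ for all $k\le n$. With Remark 4.1, this restores the rate $f(x_n)-f_*=o(1/n)$.

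## 5 Variable Order

Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection $S$. Consider the algorithm
$$x_n=\mathrm{Proj}_{C_{i(n)}}x_{n-1},\qquad x_0\in H.\tag{14}$$
The control $\{i(n)\}$ is *almost cyclic with window $w$* if any $w$ consecutive terms contain every index.

**Theorem 5.1** *If the control is almost cyclic with window $w$, then the algorithm* (14) *satisfies*
$$\max_i\operatorname{dist}(x_n,C_i)\le\sqrt{2w}\,R\,\lfloor n/w\rfloor^{-1/(4w)},\qquad n\ge w.$$

*Proof* The distance to $S$ does not increase. After discarding fewer than $w$ initial steps, we may therefore assume that $n=Nw$.

Put $F(z):=\max_i\operatorname{dist}(z,C_i)$. If $x^+=\mathrm{Proj}_{C_i}x$, then $\langle x-x^+,x^+-\mathrm{Proj}_{C_i}z\rangle\ge0$. Hence, for all $z\in H$,
$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2+2\|x-x^+\|F(z).$$
Let $y_k:=x_{kw}$, and let $\ell_k$ be the length of the polygonal path from $y_{k-1}$ to $y_k$. This path meets every set, so $F(y_k)\le\ell_k$. Adding $w$ of the above inequalities gives
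$$\|y_k-z\|^2\le\|y_{k-1}-z\|^2-\ell_k^2/w+2\ell_kF(z).$$

Apply Lemma 2.2(i) on $H$ with $q=1/(4w)$. Writing $G_k:=c_k\ell_{N-k}$ and $M_k:=k^{-1}\sum_{i<k}G_i$, we obtain
$$\frac1w\sum_{k=0}^{N-1}G_k^2\le\frac{R^2}{N^{2q}}+\frac1{2w}\sum_{k=1}^{N-1}G_kM_k.$$
Hardy's inequality [20, Theorem 326] states that $\sum_{k\ge1}M_k^2\le4\sum_{k\ge0}G_k^2$. Since $G_kM_k\le G_k^2+M_k^2/4$, the last sum is at most $2\sum_{k\ge0}G_k^2-G_0^2$. Therefore $\ell_N^2=G_0^2\le2wR^2N^{-2q}$. □

If each successive block of $m$ indices is a permutation, we may take $w=2m$. The exponent is then $1/(8m)$. Its dependence on $m$ is correct up to a constant factor, even for subspaces.

**Theorem 5.2** *Let $m\ge128$. There are closed subspaces $C_1,\dots,C_m$ of $\ell^2$, not necessarily distinct, a point $x_0$, and a control whose successive blocks of $m$ indices are permutations, such that the algorithm* (14) *satisfies*
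$$\limsup_{n\to\infty}n^{125/m}\max_i\operatorname{dist}(x_n,C_i)=\infty.$$

The proof uses a lemma that is needed again in Sect. 6. Let $E$ have the orthonormal basis $e_0,\dots,e_J$. For $0\le j<J$, identify $\Pi_j:=\operatorname{span}\{e_j,e_{j+1}\}$ with $\mathbb C$ by $e_j=1$ and $e_{j+1}=\mathrm i$. For $\epsilon\in\{0,1\}$, the space $E$ is the orthogonal sum of the planes $\Pi_j$ with $j\equiv\epsilon\pmod2$ and at most two coordinate lines. We call these the *$\epsilon$-summands*.

**Lemma 5.1** *Let $S_0,S_1$ be linear nonexpansive operators on $E$, where $S_\epsilon$ leaves each $\epsilon$-summand invariant. Suppose that there are positive integers $n_j$ and numbers $\eta_j\in[0,1[$ such that*
$$\big\|S_\epsilon|_{\Pi_j}-e^{\mathrm i\pi/(2n_j)}\big\|\le\eta_j/n_j\qquad\text{for }j\equiv\epsilon\pmod2.$$
*Start at $e_0$ and, in stage $j=0,\dots,J-1$, apply $S_{j\bmod2}$ exactly $n_j$ times. Then some step of the last stage has length at least $n_{J-1}^{-1}\prod_j(1-\eta_j)$.*

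*Proof* On $\Pi_j$, the operator $S_{j\bmod2}^{\,n_j}$ is within $\eta_j$ of multiplication by $\mathrm i$. By induction, the iterate before stage $j$ lies in $\operatorname{span}\{e_0,\dots,e_j\}$, and its $e_j$-coordinate is at least $\prod_{l<j}(1-\eta_l)$. During the last stage, the $e_J$-coordinate therefore passes from $0$ to at least $\prod_j(1-\eta_j)$. □

*Proof of Theorem 5.2* Put $k:=\lfloor m/4\rfloor\ge32$ and $n_j:=2^{J-1-j}$. Choose $t_j\in\,]0,\frac12[$ such that
$$\mu_j:=1-t_j+t_je^{2\pi\mathrm i/k}$$
has argument $\phi_j:=\pi/(4kn_j)$. This point lies on a chord of the unit circle, so $|\mu_j|=\cos(\pi/k)/\cos(\pi/k-\phi_j)$. It follows that $-\ln|\mu_j|\le\phi_j\tan(\pi/k)$, and hence
$$1\ge|\mu_j|^{2k}\ge1-\frac{\pi\tan(\pi/k)}{2n_j}\ge1-\frac5{kn_j}.\tag{15}$$

In $\Pi_j\oplus\Pi_j\cong\mathbb C^2$, consider the unit vectors
$$\big(\sqrt{1-t_j},\ \sqrt{t_j}\,e^{-2\pi\mathrm il/k}\big),\qquad0\le l\le k.$$
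A unitary transformation turns them into vectors $v_{j,l}$ with $v_{j,0}=v_{j,k}=(1,0)$. Their complex inner products are $\langle v_{j,l-1},v_{j,l}\rangle=\mu_j$.

Identify $E$ with $E\oplus0\subset E\oplus E$. For $1\le l\le k$, let $V_{\epsilon,l}$ be the sum of the real planes $\mathbb Cv_{j,l}$, $j\equiv\epsilon$, and the one-dimensional $\epsilon$-summands. Then $V_{\epsilon,k}=E$.

Let $A_\epsilon$ denote successive projection onto $V_{\epsilon,1},\dots,V_{\epsilon,k}$. Let $A'_\epsilon$ denote successive projection onto $V_{\epsilon,k-1},\dots,V_{\epsilon,1},V_{\epsilon,k}$. On $\Pi_j$, for $j\equiv\epsilon$, these operators multiply by $\mu_j^k$ and $\bar\mu_j^{\,k}$, respectively. They fix the one-dimensional $\epsilon$-summands.

List each of the $2k$ subspaces twice, and add $m-4k$ copies of the whole space. Then each of the two operators
$$S_\epsilon:=A'_{1-\epsilon}A_{1-\epsilon}A_\epsilon^2$$
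is a cycle that uses every member of the list once.

On $E$, the factor $A'_{1-\epsilon}A_{1-\epsilon}$ is diagonal. On $\Pi_j$, for $j\equiv\epsilon$, the operator $S_\epsilon$ is the rotation by $\pi/(2n_j)$ followed by
$$\operatorname{diag}\big(|\mu_{j-1}\mu_j|^{2k},\ |\mu_j\mu_{j+1}|^{2k}\big),$$
where $\mu_{-1}=\mu_J:=1$. By (15), Lemma 5.1 applies with $\eta_j=15/k<1/2$.

We obtain a trial of length $2^J-1$. Its final step is at least $(1-15/k)^J\ge2^{-30J/k}$, and its initial speed is $O(2^{-J})$. Multiply the starting point by $1/J$. Since $30/k<1$, Lemma 2.3 applies.

For each retained $J$, some cycle with number at least $2^J-1$ now moves the iterate by at least $2^{-30J/k}/(2J)$. One of its $m$ projections accounts for at least the fraction $1/m$ of this distance. The length of a projection step is the distance to the corresponding set. Since $30/k<125/m$, the theorem follows. □

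A polynomial rate persists when weights and order vary together and long steps are allowed. We do not claim that the exponent in the next result is sharp.

**Theorem 5.3** *Let $f_1,\dots,f_m:H\to[0,\infty[$ be convex functions with $1$-Lipschitz gradients and a nonempty set $S$ of common zeros. Put $f:=\sum_if_i$, and let*
$$x_n=x_{n-1}-\sum_i\gamma_{n,i}\nabla f_i(x_{n-1}),\qquad\gamma_{n,i}\ge0,\qquad\sum_i\gamma_{n,i}\le\ell<2.$$
*Assume that, for each $i$, any $w$ consecutive steps include one with $\gamma_{n,i}\ge a$. Then*
$$f(x_n)\le MR^2\lfloor n/w\rfloor^{-s},\qquad n\ge w,$$
*where $M,s>0$ depend only on $m,w,a,\ell$.*

*Proof* Put $\eta:=1-\ell/2$ and $\varphi_n:=\sum_i\gamma_{n,i}f_i$. Fix $n$ and $z\in H$, and write $x:=x_{n-1}$, $g:=\nabla\varphi_n(x)$ and $g':=\nabla\varphi_n(z)$. Since $\nabla\varphi_n$ is $\ell$-Lipschitz, we have [21, Theorem 18.15]
$$\varphi_n(z)\ge\varphi_n(x)+\langle g,z-x\rangle+\frac1{2\ell}\|g-g'\|^2.$$
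Also $\|\nabla\varphi_n\|^2\le2\ell\varphi_n$, because $\varphi_n\ge0$. Using $\|g-g'\|^2\ge(1-\eta)\|g\|^2-\|g'\|^2/\eta$ and $\varphi_n\le2f$, we get
$$\begin{aligned}\|x_n-z\|^2-\|x-z\|^2&\le-2\varphi_n(x)+2\varphi_n(z)+\frac{\|g\|^2}{2}+\frac{\|g'\|^2}{\eta\ell}\\&\le-2\eta\varphi_n(x)+\frac8\eta f(z).\end{aligned}$$
In particular, the distance to $S$ does not increase.

Consider $w$ consecutive steps ending at a point $y$, and let $\Phi$ be the sum of $\varphi_n(x_{n-1})$ over these steps. Their total length is at most $2\sqrt{w\Phi}$. Each $f_i$ is at most $\Phi/a$ at some point of this path, and $\sqrt{f_i}$ is $2^{-1/2}$-Lipschitz. Hence $f(y)\le m(2/a+4w)\Phi$.

Now apply Lemma 2.2(ii) to every $w$th iterate, with $\alpha=\eta/(m(2/a+4w))$ and $\beta=4w/\eta$. □

*Remark 5.1* A relaxed projection onto $C_i$ is a gradient step for $\frac12\operatorname{dist}(\cdot,C_i)^2$. Theorem 5.3 therefore covers block-iterative projection methods. It also covers sequential GPAs for consistent split feasibility problems, by counting the gradient step and the projection as two steps.

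## 6 Inverse Strongly Monotone Operators

An operator $B$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for all $x,y$. This is the property of the gradient on which the averaged mapping approach of [2] rests.

Let $B_1,\dots,B_4$ be $\nu$-ism operators with a common zero, where $\nu\ge4b$. Consider
$$x_n=x_{n-1}-\sum_{i=1}^4\gamma_{n,i}B_ix_{n-1},\qquad\gamma_{n,i}\in[a,b].\tag{16}$$
Each sum $\sum_i\gamma_{n,i}B_i$ is $1$-ism, so each step is firmly nonexpansive. If the $B_i$ are gradients of convex functions, Theorem 4.1 and (9) give $\|x_n-x_{n-1}\|=O(n^{-a/(a+b)})$. Without that assumption, no rate is valid.

**Theorem 6.1** *Let $a<b$ and $\nu\ge4b$, and let $\{r_n\}$ be a positive sequence decreasing to $0$. There are linear $\nu$-ism operators $B_1,\dots,B_4$ on $\ell^2$, a point $x_0$, and stepsizes $\gamma_{n,i}\in\{a,b\}$, such that the algorithm* (16) *satisfies*
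$$\limsup_{n\to\infty}\frac{\|x_n-x_{n-1}\|}{r_n}=\infty.$$

*Proof* We use the notation of Lemma 5.1. For a large integer $n_*$, put
$$n_j:=2^{J-1-j}n_*,\qquad t_j:=\frac{\pi}{2(b-a)n_j},\qquad z_j:=2\nu t_j^2-\mathrm it_j.$$
Let $Z_\epsilon$ multiply $\Pi_j$ by $z_j$ for $j\equiv\epsilon$, and vanish on the other $\epsilon$-summands. If $n_*$ is so large that $2\nu t_j\le1$, then $\operatorname{Re}z_j\ge\nu|z_j|^2$. So $Z_0,Z_0^*,Z_1,Z_1^*$ are $\nu$-ism. The operators
$$S_\epsilon:=I-bZ_\epsilon-aZ_\epsilon^*-a(Z_{1-\epsilon}+Z_{1-\epsilon}^*)$$
are steps of (16), and the last term is diagonal.

On $\Pi_j$, for $j\equiv\epsilon$, we have $S_\epsilon=1+\mathrm i\pi/(2n_j)+O(n_j^{-2})$. Thus Lemma 5.1 applies with $\eta_j=c/n_j$, where $c$ depends only on $a,b,\nu$. Fix $n_*\ge4c$. Then $\sum_j\eta_j\le1/2$, so some step of the last stage has length at least $1/(2n_*)$. End the trial with that step.

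As $J\to\infty$, the length $N_J$ tends to infinity, and the initial speed is $O(2^{-J})$. Multiply the starting point by $\sqrt{r_{N_J}}$ and apply Lemma 2.3. For each retained $J$, there is $n\ge N_J$ with
$$\frac{\|x_n-x_{n-1}\|}{r_n}\ge\frac1{4n_*\sqrt{r_{N_J}}}.$$
The right side tends to infinity. □

## 7 Conclusions

Keeping the stepsizes within fixed bounds preserves the rate of the GPA when there is one stepsize, but not when there are several. For operator stepsizes and linear objectives, the exact exponent is $2\sqrt{ab}/(a+b)$, and even weak convergence can fail. For terms with a common minimizer and $bL\le1$, the exact exponent over all numbers of terms is $2a/(a+b)$. For $m$ projections in variable order, it is of order $1/m$. The last two statements concern the current iterate, and by Theorem 6.1 averagedness alone gives no rate for it.

Three exponents have not been determined exactly: that of the scaled GPA for a given $L>0$, that of (8) for a given number $m\ge2$ of terms, and that of (14) for a given window.
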